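# A sharp threshold for kernel functions in a full-Newton step infeasible interior-point method without centering steps

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how far the full-Newton step infeasible interior-point method of Kheirfam and Haghighi for linear optimization extends to other kernel functions. The method has a fixed barrier update $\theta$ and no centering steps. For a fixed convex $C^2$ kernel $\psi\ge0$ that vanishes only at $1$, we find a threshold at $\psi''(1)=4$. If $\psi''(1)<4$, then however flat $\psi$ is, the $O(n\log(n/\epsilon))$ iteration bound holds, with a constant depending on $\psi$. If $\psi''(1)>4$, then in every sufficiently large dimension there is a problem on which the iterates lose positivity for every $\theta$. At the threshold, every superlinear power of $n$ occurs. For each $\alpha>1$ we construct a strongly convex barrier kernel with $\psi''(1)=4$ for which the largest update that works on all problems with $n$ variables has exact order $n^{-\alpha}$.

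**Keywords** Linear optimization · Infeasible interior-point method · Full-Newton step · Kernel functions · Lower bounds

**Mathematics Subject Classification (2010)** 90C05 · 90C51

## 1 Introduction

Primal-dual interior-point methods for linear optimization (LO) either start from a strictly feasible point or approach feasibility and optimality together. Methods of the second kind are called infeasible interior-point methods (IIPMs). They go back to Lustig [11], and their convergence theory to Kojima et al. [7].

In 2006, Roos [14] designed an IIPM that takes only full steps. A feasibility step multiplies the residuals by $1-\theta$, with $\theta$ of order $1/n$, and a few centering steps follow. Gu and Roos [4] refuted a conjecture that would have allowed $\theta$ of order $1/\sqrt n$. Later, Roos [15] showed that the centering steps can be omitted when $\theta=1/(8n)$.

Search directions defined by kernel functions were developed by Peng et al. [13] and Bai et al. [1], and trigonometric kernels by El Ghami et al. [3]. Liu et al. [10] and Kheirfam and Haghighi [5] used kernels in the feasibility step. Recently, Lee and Yun [8] analyzed a whole class of directions for complementarity problems. These three IIPMs keep the centering steps. Kheirfam and Haghighi [6] removed them for the kernel
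$$\phi(t)=\frac{(t-1)^2}{2}+\frac{(t-1)^2}{2t}+\frac18\tan^2\frac{\pi(1-t)}{4t+2}$$
of Li and Zhang [9], with $\theta=1/(22n)$.

One has $\phi''(1)=2+\pi^2/144$, whereas the logarithmic kernel gives $2$. Near the central path, the direction of [6] therefore overshoots Newton's centering correction by about three percent, and no centering step removes the error. Motivated by this, we ask how large a discrepancy the method tolerates. Call $\theta$ *safe* if the iterates stay positive on all problems with $n$ variables that satisfy the standard assumption (1) below. For a fixed kernel $\psi$ in the sense of Definition 1, we prove the following.

- If $\psi''(1)<4$, then an update of order $1/n$ is safe. This includes arbitrarily flat kernels with $\psi''(1)=0$.
- If $\psi''(1)>4$ and $n$ is large, then no update is safe.
- For every $\alpha>1$ there is a kernel with $\psi''(1)=4$ whose largest safe update has exact order $n^{-\alpha}$.

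The number $\psi''(1)/2$ acts as a relaxation factor, and $(0,2)$ is the classical range for local convergence (cf. [12]). Accordingly, the case $0<\psi''(1)<4$ is a routine extension of [6, 15]. Linearization does not decide the other cases. At $0$ and $4$ it gives no contraction. Above $4$ it only suggests that the iterates leave a small neighborhood of the path, which the algorithm never tests. We know of no earlier result for this method that covers arbitrarily flat kernels or gives matching superlinear bounds. We do not classify all kernels with $\psi''(1)=4$, and we do not prove that the order $1/n$ in the first statement is optimal.

We work with the pair
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{D}$$
where $A$ has $n$ columns and full row rank. As in [6, 14, 15], the starting point is $(x^0,y^0,s^0)=(\zeta e,0,\zeta e)$, where $e$ is the all-one vector, $\zeta>0$, and
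$$\|x^*+s^*\|_\infty\le\zeta\quad\text{for some optimal solution }(x^*,y^*,s^*).\tag{1}$$
Products, quotients and functions of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$.

Section 2 recalls the algorithm, and Section 3 collects technical results. Sections 4.1 and 4.2 treat kernels below and above the threshold. Section 4.3 proves the matching bounds at the threshold, and Section 4.4 states the main theorem. Examples are given in Section 5, and Section 6 concludes.

## 2 Infeasible full-Newton step IPM

### 2.1 The perturbed problem

Let $r_b^0=b-Ax^0$ and $r_c^0=c-A^Ty^0-s^0$. For $0<\nu\le1$, we say that $(x,s)$ has *level* $\nu$ if, for some $y$,
$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0.\tag{2}$$
Put $\mu=\nu\zeta^2$. Since (P) and (D) are feasible, every level contains a positive pair [16, Theorem 5.13]. Hence it contains a unique positive pair with $xs=\mu e$, called its *center*. For a positive pair of level $\nu$ we write
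$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad z=w-e.$$

### 2.2 Search directions

**Definition 1** A *kernel function* is a convex, twice continuously differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=0$ and $\psi(t)>0$ for $t\neq1$.

Given $\theta\in(0,1)$, the search direction is the unique solution of
$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v).\tag{3}$$
The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=-\psi'(v)$. Define
$$H(t)=2t-\sqrt t\,\psi'(\sqrt t),\qquad f(t)=\frac{H(t)-t}{1-\theta}.$$
The new pair $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ has level $(1-\theta)\nu$, and
$$sx^++xs^+=\mu H(w),\tag{4}$$
$$w^+=f(w)+\frac{d_xd_s}{1-\theta}.\tag{5}$$

### 2.3 The algorithm

Figure 1 gives the algorithm. For $\psi=\phi$ it is the algorithm of [6].

```
Input: kernel ψ, accuracy ε > 0, update θ in (0,1), ζ satisfying (1).
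x := ζe;  y := 0;  s := ζe;  μ := ζ²;  ν := 1;
while max{ xᵀs, ‖b − Ax‖, ‖c − Aᵀy − s‖ } > ε do
    solve (3) and set (x,y,s) := (x,y,s) + (Δx,Δy,Δs);
    μ := (1−θ)μ;  ν := (1−θ)ν;
end
```
**Fig. 1** The algorithm

**Definition 2** The algorithm *breaks down* on a problem if, with the stopping test ignored, some iterate $(x^k,s^k)$ is not positive. The update $\theta$ is *safe* for $(\psi,n)$ if there is no breakdown for any problem with $n$ variables and any $\zeta$ satisfying (1).

All our examples have $r_c^0\ne0$, so their breakdown precedes termination when $\epsilon$ is small enough.

Dividing $b$ and $c$ by $\zeta$ rescales the iterates and leaves $w$ unchanged. In the proofs we therefore take $\zeta=1$. Iterate $k$ then has $\mu=\nu_k=(1-\theta)^k$.

## 3 Technical results

Put $\bar x=e-x^*$ and $\bar s=e-s^*$, which lie in $[0,1]^n$. To a pair of level $\nu$ we attach the number
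$$E=\bar s^Tx+\bar x^Ts-\nu\bar x^T\bar s.$$
Part (ii) of the next lemma is a form of the usual size estimate for IIPMs [7, 14]. Part (i) lets us sum errors over many iterations.

**Lemma 1**

*(i) Any two pairs of levels $\nu$ and $(1-\theta)\nu$ satisfy $-(x^+-x)^T(s^+-s)=\theta\nu(E^+-E)$.*

*(ii) A positive pair with $w\le2e$ satisfies $\bar s^Tx+\bar x^Ts\le3n$ and $-n\le E\le3n$.*

*Proof* By (2), $x-x^*-\nu\bar x\in\ker A$ and $s-s^*-\nu\bar s\in(\ker A)^\perp$. Hence
$$(x^+-x+\theta\nu\bar x)^T(s^+-s+\theta\nu\bar s)=0,$$
which is (i). Expanding $(x-x^*-\nu\bar x)^T(s-s^*-\nu\bar s)=0$ gives
$$E=\nu^{-1}(x-x^*)^T(s-s^*)+e^T(x^*+s^*)\le2n+e^T(x^*+s^*).$$
Since $\bar x^T\bar s=n-e^T(x^*+s^*)\in[0,n]$ and $\bar s^Tx+\bar x^Ts\ge0$, part (ii) follows. $\square$

Let $d=(\|d_x\|^2+\|d_s\|^2)^{1/2}$, so that $\|d_xd_s\|_1\le d^2/2$. Lemma 1(i) gives
$$d^2=\|\psi'(v)\|^2+2\theta(E^+-E).\tag{6}$$

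**Lemma 2** *At a positive iterate with $e/2\le w\le2e$, we have $d\le\|\psi'(v)\|+10n\theta$. If also $d\le1/2$, then the next iterate is positive.*

*Proof* We have $|\Delta x|\le\sqrt2\,d\,x$ and $|\Delta s|\le\sqrt2\,d\,s$, which proves the second claim. With Lemma 1(ii), they also give $E^+-E\le3\sqrt2\,nd+\theta n$. By (6),
$$d^2\le6\sqrt2\,n\theta d+\|\psi'(v)\|^2+2n\theta^2.$$
Thus $d\le\|\psi'(v)\|+7\sqrt2\,n\theta$. $\square$

Let $(\hat x^k,\hat s^k)$ be the center of level $\nu_k$, and put
$$g_k=\|\hat x^{k+1}/\hat x^k-e\|+\|\hat s^{k+1}/\hat s^k-e\|.$$

**Lemma 3**

*(i) A positive pair of level $\nu_k$ with $\|z\|\le1/2$ satisfies $\hat x^k\le4x$ and $\hat s^k\le4s$.*

*(ii) If $\theta\le1/(2n)$, then the sum of $g_k^2$ over any $T$ consecutive indices is at most $Cn\theta(1+T\theta)$, where $C$ is absolute.*

*Proof* (i) Put $r=x/\hat x^k$ and $r'=s/\hat s^k$, so that $rr'=w$. Orthogonality gives $(r-e)^T(r'-e)=0$. Hence $\|\sqrt r-\sqrt{r'}\|=\|v-e\|\le1/2$. Since $\sqrt{r_ir_i'}>1/2$, neither $\sqrt{r_i}$ nor $\sqrt{r_i'}$ is below $1/2$.

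(ii) Write $\hat x^{k+1}/\hat x^k=\sqrt{1-\theta}\exp(u^k)$. Then $\hat s^{k+1}/\hat s^k=\sqrt{1-\theta}\exp(-u^k)$. Applying Lemma 1(i) to the centers, we get
$$\theta(\hat E_{k+1}-\hat E_k)=\sum_i\left(2\sqrt{1-\theta}\cosh u_i^k-2+\theta\right)\ge\tfrac12\|u^k\|^2-n\theta^2.$$
By Lemma 1(ii), $T$ consecutive terms $\|u^k\|^2$ sum to at most $8n\theta+2Tn\theta^2$. In particular $\|u^k\|^2\le5$, so $g_k\le C(\|u^k\|+\theta\sqrt n)$. The claim follows. $\square$

All our counterexamples are built from one family. For $\ell\in\mathbb R^n$ with $\ell_1=1$, let $P(\ell)$ be the problem with
$$\ker A=\operatorname{span}\{\ell\},\qquad b=Ae,\qquad c=0.$$
It satisfies (1) with $\zeta=1$, $x^*=e$ and $s^*=0$. Its centers $(e,\nu e)$ lie on a straight line. With $\sigma=s/\nu$, the iterates satisfy, for a scalar $\xi$,
$$x=e+\xi\ell,\qquad \ell^T(\sigma-e)=0,\qquad w=x\sigma,\qquad \sigma x^++(1-\theta)x\sigma^+=H(w).\tag{7}$$
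Multiplying the last equation by $\ell/x$ and summing the coordinates gives
$$(\xi^+-\xi)\sum_i\frac{\ell_i^2\sigma_i}{x_i}=\sum_i\frac{\ell_i}{x_i}\bigl(H(w_i)-(2-\theta)w_i\bigr).\tag{8}$$
In particular, the first step yields $\xi_1=\theta\,\ell^Te/\|\ell\|^2$.

On a direct sum of problems the algorithm acts on each summand separately. We may therefore combine examples. We may also raise their dimension by adding variables with zero cost and constraint $x_i=1$.

**Lemma 4** *For every $\theta_0>0$ there is an $\ell$ such that the algorithm breaks down on $P(\ell)$ for every kernel and every $\theta\ge\theta_0$.*

*Proof* Take $\ell=(1,-N^{-1/2},\dots,-N^{-1/2})\in\mathbb R^{N+1}$. Then $\xi_1=-\theta(\sqrt N-1)/2\le-1$ for large $N$. $\square$

Finally, we define the kernels used at the threshold. For $p>2$ and $0<\gamma\le1/4$, let
$$h(t)=\frac{\gamma\operatorname{sgn}t}{p+1}\left|\frac{t}{2+t}\right|^{p+1}\quad(t>-1),\qquad \psi_{p,\gamma}(t)=t^2-1-2\log t-\int_1^t\frac{h(u^2-1)}{u}\,du.\tag{9}$$

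**Lemma 5** *The function $\psi=\psi_{p,\gamma}$ is a kernel function with $\psi''(1)=4$, $\psi''(t)\ge1+t^{-2}$ and $H(t)=2+h(t-1)$. Moreover, $h$ is increasing and, for some $c_1=c_1(p,\gamma)>0$,*
$$|h|\le\tfrac1{12},\qquad h'(t)\le2\gamma\min\{1,|t|^p\},\qquad |h(t)-h(t')|\ge c_1|t-t'|^{p+1}\ \text{ for }|t|,|t'|\le\tfrac12.\tag{10}$$

*Proof* We have $h'(t)=2\gamma|t|^p(2+t)^{-p-2}$ and $2+t>\max\{1,|t|\}$, which give (10). Differentiation yields
$$\psi'(t)=2t-\frac{2+h(t^2-1)}t,\qquad \psi''(t)=2-2h'(t^2-1)+\frac{2+h(t^2-1)}{t^2}.$$
The other claims follow. $\square$

Thus $\psi_{p,\gamma}$ is strongly convex and dominates the logarithmic kernel. It is real analytic when $p$ is an even integer.

## 4 Analysis of the algorithm

In this section, $C$ denotes constants that depend only on $\psi$ and may change from line to line.

### 4.1 Kernels with $\psi''(1)<4$

**Lemma 6** *If $0<\psi''(1)<4$, there is $c_0=c_0(\psi)>0$ such that for $\theta\le c_0/n$ all iterates are positive and satisfy $w\le2e$.*

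*Proof* The derivative of $H(t)-t$ at $1$ is $1-\psi''(1)/2\in(-1,1)$. So there is $q<1$ such that, for $t$ near $1$,
$$|H(t)-t-1|\le q|t-1|,\qquad|\psi'(\sqrt t)|\le3|t-1|.$$
Let $\rho\le1/10$ be small and $c_0=\rho^2$. At a positive iterate with $\|z\|\le\rho$, Lemma 2 gives $d\le4\rho$, so the next iterate is positive. By (5),
$$\|z^+\|\le\frac{q\rho+\theta\sqrt n+8\rho^2}{1-\theta}\le\frac{q\rho+9\rho^2}{1-\rho^2}\le\rho.$$
Since $z^0=0$, induction completes the proof. $\square$

For flat kernels, $\|z\|$ need not stay small (see Section 5). We measure instead the $\ell_1$ distance from $w$ to a box adapted to the kernel.

**Lemma 7** *The conclusion of Lemma 6 also holds if $\psi''(1)=0$.*

*Proof* The function $\chi(t)=\psi'(\sqrt t)$ is nondecreasing, vanishes only at $1$, and has $\chi'(1)=0$. Choose $0<\rho\le1/32$ such that on $J=[1-2\rho,1+2\rho]$ we have $\chi'\le1$ and $t-\sqrt t\chi(t)$ is increasing. Then $f$ is increasing on $J$. Choose $c_0\le\rho/40$ with $4c_0<|\chi(1\pm\rho)|$, and let
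$$I=\{t\in J:\ |\chi(t)|\le4\theta\}=[\underline t,\overline t]\subset(1-\rho,1+\rho).$$

We have $t-f(t)=\sqrt t\,(\chi(t)-\theta\sqrt t)/(1-\theta)$. For $t\in J$, this is at least $\chi(t)/2$ if $t\ge\overline t$, and at most $-|\chi(t)|/2$ if $t\le\underline t$. As $f$ is increasing, it maps $I$ into itself and carries no point of $J$ across $I$. Thus, for $w\in J^n$,
$$\operatorname{dist}(f(w_i),I)\le r_i-m_i,\quad\text{where } r_i=\operatorname{dist}(w_i,I),\quad m_i=\min\{r_i,|\chi(w_i)|/2\}.$$
Here $r_i\le1/16$ and $|\chi(w_i)|\le4\theta+r_i$. Also $|\chi(w_i)|\ge4\theta$ whenever $r_i>0$. It follows that
$$m_i\ge2\theta r_i,\qquad \chi(w_i)^2\le(4\theta+2m_i)^2\le32\theta^2+m_i/2.\tag{11}$$

Put $V=\sum_ir_i$ and $Y=V+2\theta(3n-E)$. We show by induction that each iterate is positive, with $w\le2e$ and $Y\le40n\theta$. Initially $V=0$ and $Y\le8n\theta$.

If the claim holds at an iterate, then $V\le Y\le\rho$, so $w\in J^n$. Lemma 2 gives
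$$d\le4\theta\sqrt n+V+10n\theta\le54n\theta<1/2.$$
Hence the next iterate is positive, and $w^+\le2e$ by (5). From (5), (6) and (11),
$$V^+\le V-\sum_im_i+d^2\le(1-\theta)V+32n\theta^2+2\theta(E^+-E).$$
Since $3n-E\le4n$, we obtain $Y^+\le(1-\theta)Y+40n\theta^2\le40n\theta$. $\square$

### 4.2 Kernels with $\psi''(1)>4$

Let $r=\psi''(1)/2-1>1$, and choose $1<r_1<r<r_2<r_1^2$. There are $0<\theta_0\le\eta_0\le1/8$ such that, for $\theta\le\theta_0$,
$$-r_2\le f'\le-r_1\quad\text{on } J=[1-4\eta_0,1+4\eta_0].$$
Since $f(1)=1/(1-\theta)$, the map $f$ has a fixed point $t^*$ with $\theta/(1+r_2)\le t^*-1\le\theta$.

Let $t_0=1$, $t_{k+1}=f(t_k)$ and $a_k=|t_k-t^*|$. We consider only the indices $k$ before $a_k$ first exceeds $\eta_0$. For these,
$$r_1a_k\le a_{k+1}\le r_2a_k,\qquad t_k=t^*-(-1)^ka_k,\qquad|t_k-1|\le2a_k,\qquad\theta\le Ca_k.$$
The next lemma shows that $w_i$ follows this scalar orbit as long as $x_i$ moves little.

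**Lemma 8** *There is $M=M(\psi)\ge1/\eta_0$ with the following property. Let $B\ge1$ and $MB^2a_k\le1/4$. Suppose that iterates $0,\dots,k$ are positive and that $|x_i^j-1|\le Ba_j$ for $j\le k$. Then, for $j\le k$,*
$$|w_i^j-t_j|\le MB^2a_j^2\le a_j/4,\qquad x_i^j,\,w_i^j\in[1/2,2].$$

*Proof* The first bound implies the others, and it holds for $j=0$. Assume it for some $j<k$. Then $w_i^j,t_j\in J$ and $|w_i^j-1|\le3a_j$. The number $q=\Delta x_i/x_i^j$ satisfies $|q|\le CBa_j$, and
$$(d_xd_s)_i=q\left(H(w_i^j)-2w_i^j-qw_i^j\right).$$
Hence $|(d_xd_s)_i|/(1-\theta)\le C_*B^2a_j^2$, where $C_*$ does not depend on $M$ or $B$. By (5),
$$|w_i^{j+1}-t_{j+1}|\le(r_2M+C_*)B^2a_j^2.$$
This is at most $MB^2a_{j+1}^2$ once $M\ge C_*/(r_1^2-r_2)$. $\square$

We now let many coordinates oscillate together and force a few others to absorb the oscillation. Nothing is assumed about the growth of $\psi$ near $0$, so those few coordinates might react with very large steps. The entries $R^{-1},R^{-3},\dots$ below serve to exclude this.

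**Lemma 9** *There are $\ell$ and $\theta_1>0$, depending only on $\psi$, such that the algorithm breaks down on $P(\ell)$ for every $\theta\le\theta_1$.*

*Proof* Put $\eta=1/(4M)$ and $K=4r_2^2/\eta$. We take
$$\ell=\bigl(1,R^{-1},R^{-3},\dots,R^{1-2T},\underbrace{-K/N,\dots,-K/N}_{N}\bigr),\qquad N\ge KR^{2T+1},$$
where $T$ and $R\ge2$ are fixed below. The positive entries sum to less than $2$, and $\|\ell\|_\infty=1$. Suppose that all iterates are positive.

*Step 1: small oscillations.* For a constant $B\ge1$, set $\eta_1=\eta/(r_2B)^2$ and $\theta_1=\min\{\theta_0,\eta_1,1/(2K)\}$. Let $k_1$ be the last index with $a_k\le\eta_1$. We claim that $B$ can be chosen, independently of $T,R,N,\theta$, so that
$$|\xi_k|\le Ba_k\qquad(k\le k_1).\tag{12}$$
If (12) holds up to some $k<k_1$, then Lemma 8 applies to every coordinate. For $j\le k$, the sum on the left of (8) is therefore at least $1/8$, and the right side is at most $C(K+2)a_j$ in absolute value. As the $a_j$ grow geometrically, $|\xi_{k+1}|\le C(K+2)a_{k+1}$, with $C$ independent of $B$. This defines $B$ and proves (12).

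*Step 2: the remaining iterations.* Let $k_2$ be the last even index with $a_k\le\eta$. Then $a_{k_2}>\eta/r_2^2=4/K$, and
$$0<k_2-k_1\le T:=1+\lceil\log(\eta/\eta_1)/\log r_1\rceil.$$
Take $R\ge\max\{2K,\,B,\,1/\eta_1,\,4\max_{[1/2,2]}H\}$. We claim that
$$|\xi_{k_1+j}|\le R^{2j}\qquad(0\le j\le k_2-k_1).\tag{13}$$
For $j=0$ this follows from (12).

Suppose that (13) holds up to $j$, and let $|\ell_i|\le R^{-2j-1}$. Then $|x_i^k-1|\le Ba_k/R\le a_k$ for $k\le k_1$. Also $|x_i^k-1|\le1/R\le a_k$ for $k_1<k\le k_1+j$. So Lemma 8 applies to coordinate $i$ up to index $k_1+j$, with $1$ in place of $B$.

If $j<k_2-k_1$, choose $i$ with $\ell_i=R^{-2j-1}$. At index $k_1+j$ we have $\sigma_i\ge1/4$, so (7) gives $x_i^+\le4H(w_i)\le R$. Hence $\xi^+\le R^{2j+2}$. Positivity of $x_1^+$ gives $\xi^+>-1$. This proves (13).

*Step 3: the contradiction.* By the same argument, Lemma 8 applies up to index $k_2$ to each of the last $N$ coordinates. At that index they satisfy
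$$w_i\le t^*-\tfrac34a_{k_2}\le1+\theta-3/K,\qquad x_i\ge1-1/R.$$
Since $\theta+1/R\le1/K$, we get $\sigma_i\le1-2/K$. These coordinates contribute at least $2$ to $\ell^T(\sigma-e)$. The others contribute more than $-2$, because $\sigma>0$. This contradicts (7). $\square$

### 4.3 Kernels with $\psi''(1)=4$

Throughout this subsection, $\psi=\psi_{p,\gamma}$. If $h$ were zero, (4) would read $sx^++xs^+=2\mu e$. This equation is symmetric in the old and new iterates, like Kahan's discretization of quadratic differential equations [2]. For this reason we compare iterates that are two steps apart.

Informally, the reduction of $\mu$ amplifies an oscillation of size $a$ in one coordinate at rate $\theta$, while $h$ damps it at rate $a^p$. These balance at $a\approx\theta^{1/p}$. The next two lemmas show that the size of $\sqrt n\,\theta^{1/p}$ decides whether $\theta$ is safe.

**Lemma 10** *There is $c_0=c_0(p,\gamma)>0$ such that for $\theta\le c_0n^{-p/2}$ all iterates are positive and satisfy $w\le2e$.*

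*Proof* Let $\rho>0$ be small. The constants $C$ below do not depend on it. Take $c_0=\rho^{2p}$ and put $\eta_0=\theta^{1/p}$. Then $\sqrt n\,\eta_0\le\rho^2$ and $n\theta\le\rho^4$.

Suppose that the iterates $j<k$ are positive with $\|z^j\|\le\rho$. We prove the same for iterate $k$. By Lemma 2, the steps taken so far have $d\le C\rho$, so iterate $k$ is positive. By (5), $w^k\le2e$ and
$$\|z^{j+1}+z^j\|_1=\|\theta w^{j+1}+h(z^j)+d_xd_s\|_1\le C\rho^2\qquad(j<k).\tag{14}$$
In particular, $\|z^k\|\le2\rho$.

*Step 1: a two-step recursion.* For $1\le j<k$, put $D^j=h(z^j)-h(z^{j-1})$. We claim that
$$z^{j+1}=z^{j-1}+D^j+r^j,\qquad\|r^j\|_1\le C\rho\left(\|D^j\|+g_{j-1}+g_j+\theta\sqrt n\right).\tag{15}$$
Write $\tilde x=x^{j+1}-x^{j-1}$, $\tilde s=s^{j+1}-s^{j-1}$ and $\theta'=\theta/(1-\theta)$. Subtracting two consecutive equations (4) gives
$$s^j\tilde x+x^j\tilde s=\nu_jQ,\qquad Q=D^j-\theta'(2e+h(z^{j-1})).$$
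Since $x^{j+1}s^{j+1}-x^{j-1}s^{j-1}=s^{j+1}\tilde x+x^{j-1}\tilde s$, the equation in (15) holds with
$$r^j=(\theta-\theta')e+\theta z^{j+1}+\theta'\bigl(z^{j-1}-h(z^{j-1})\bigr)+\frac{(s^{j+1}-s^j)\tilde x+(x^{j-1}-x^j)\tilde s}{\nu_j}.$$
The first three terms have $\ell_1$ norm at most $C\rho\theta\sqrt n$. By the Cauchy–Schwarz inequality, the last has $\ell_1$ norm at most $C\rho(\|u_x\|+\|u_s\|)$, where $u_x=v^j\tilde x/x^j$ and $u_s=v^j\tilde s/s^j$.

To bound these vectors, put
$$\hat u_x=\frac{v^j(\hat x^{j+1}-\hat x^{j-1})}{x^j},\qquad \hat u_s=\frac{v^j(\hat s^{j+1}-\hat s^{j-1})}{s^j}.$$
By Lemma 3(i), and since consecutive iterates differ by a factor of at most $2$, both have norm at most $C(g_{j-1}+g_j)$. By (2), the vectors $u_x-\hat u_x$ and $u_s-\hat u_s$ are orthogonal. Their sum is $Q/v^j-\hat u_x-\hat u_s$. Hence $\|u_x\|+\|u_s\|\le C(\|Q\|+g_{j-1}+g_j)$, which proves (15).

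Define the vectors $Y^j=|z^j-z^{j-1}|$ and $M^j=\max\{|z^j|,|z^{j-1}|\}$. By (10), $z_i^{j-1}+D_i^j$ lies between $z_i^{j-1}$ and $z_i^j$. Therefore
$$M^{j+1}\le M^j+|r^j|,\qquad Y^{j+1}\le Y^j-|D^j|+|r^j|.\tag{16}$$

*Step 2: the excess above a given height.* Fix $\eta\in[\eta_0,2\rho]$, and let
$$W(\eta)=\max_{1\le j\le k}\sum_i(M_i^j-\eta)_+.$$
Let $j$ attain the maximum. Put $T=\lceil1/(c_1\eta^p)\rceil$, so that $T\theta\le T\eta^p\le C$. Further, put
$$j_0=\max\{1,j-T\},\qquad F=\sum_{l=j_0}^{j-1}|r^l|,\qquad S=\|F\|_1.$$

We first show that $Y^j\le\eta e+Y^1+F$. If $j_0=1$, this is immediate from (16). Otherwise $j-j_0=T$. The map $G(t)=t-c_1t^{p+1}$ is increasing and $1$-Lipschitz on $[0,4\rho]$. By (10) and (16), $Y^{l+1}\le G(Y^l)+|r^l|$. Hence $Y^j\le G^{\circ T}(Y^{j_0})+F$, where $G^{\circ T}$ is the $T$-fold composition. Since $G(t)^{-p}\ge t^{-p}+c_1$ for $0<t\le4\rho$, we have $G^{\circ T}\le(c_1T)^{-1/p}\le\eta$, as required.

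Now $M^j\le Y^j+|z^j+z^{j-1}|$ and $Y^1=|z^1+z^0|$. So (14) gives
$$W(\eta)\le S+C\rho^2.\tag{17}$$

To estimate $S$, call coordinate $i$ *small* if $M_i^{j_0}+F_i\le2\eta$. For such $i$, (10) and (16) give $|D_i^l|\le(2\eta)^pY_i^l$ for $j_0\le l<j$. The small coordinates thus contribute at most $T(2\eta)^p\cdot2\rho\le C\rho$ to $\sum_l\|D^l\|$. For every other $i$, (16) gives
$$\sum_{l=j_0}^{j-1}|D_i^l|\le Y_i^{j_0}+F_i\le2(M_i^{j_0}+F_i)\le4(M_i^{j_0}-\eta)_++4F_i.$$
Hence $\sum_l\|D^l\|\le C\rho+4W(\eta)+4S$.

By Lemma 3(ii) and the Cauchy–Schwarz inequality, the terms $g_{l-1}+g_l+\theta\sqrt n$ sum to at most $C\sqrt{Tn\theta}$. From (15) we obtain
$$S\le C\rho\left(\rho+W(\eta)+S+\sqrt{n\theta}\,\eta^{-p/2}\right).$$
For small $\rho$, this and (17) yield
$$W(\eta)\le C\rho^2+C\rho\sqrt{n\theta}\,\eta^{-p/2}.$$

*Step 3: integration.* For $\eta<\eta_0$ we use $\sum_i(M_i^k-\eta)_+\le\|M^k\|_1\le3\rho\sqrt n$. As $p>2$ and $\sqrt\theta=\eta_0^{p/2}$,
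$$\|z^k\|^2\le\|M^k\|^2=2\int_0^{2\rho}\sum_i(M_i^k-\eta)_+\,d\eta\le C\rho^3+C\rho\sqrt n\,\eta_0\le C\rho^3.$$
For small $\rho$ this is at most $\rho^2$, which completes the induction. $\square$

**Lemma 11** *There are absolute constants $\gamma_0\in(0,1/4]$ and $C_2$ with the following property. For $p>2$ and $\gamma\le\gamma_0$ there is $\theta_0>0$ such that, for each $\theta\le\theta_0$, the algorithm breaks down on some $P(\ell)$ with at most $C_2\theta^{-2/p}$ variables.*

*Proof* We will choose absolute constants $C_0\ge20$, $\beta$, $C_1\ge8$ and $\gamma_0$, in this order, and then $\theta_0\le1/100$. The number $1/\beta$ is a positive integer, and $\beta C_0\le1/100$. Put
$$K=\lceil400\,\theta^{-1/p}\rceil,\qquad L=\frac{K-1}{\beta},\qquad N=K(L-1),\qquad\ell=\bigl(1,\underbrace{-K/N,\dots,-K/N}_{N}\bigr).$$
Then $n=N+1=L(K-\beta)\le C_2\theta^{-2/p}$. As $\theta\to0$, we have $K,L\to\infty$ and $\theta K\to0$. Suppose that all iterates are positive.

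In this proof, $x_k=1+\xi_k$, $\sigma_k$ and $w_k$ denote the *first coordinates* at iteration $k$. By symmetry and (7), every other coordinate has
$$x_i=1-\frac{\xi_k}{L-1},\qquad\sigma_i=1+\frac{\sigma_k-1}{K}.$$
Let $\bar w_k$ be their product, and put $h_k=h(w_k-1)$ and $\bar h_k=h(\bar w_k-1)$.

Sum the last equation of (7) over all coordinates. The quadratic terms vanish by orthogonality, and division by $L$ leaves
$$\sigma_k-1-\beta\xi_{k+1}+(1-\theta)(\sigma_{k+1}-1-\beta\xi_k)=\theta(K-\beta)+\frac{h_k+N\bar h_k}{L}.$$
Put $a_0=\theta(1-\theta)(K-\beta)/(2-\theta)$, which we may assume is at most $1/100$. Define $u_k$ and the amplitude $a_k$ by
$$u_k=(1-\theta)\sigma_k-\beta x_k=1-\theta-\beta+a_0-(-1)^ka_k.\tag{18}$$
The summed equation becomes
$$a_{k+1}=(1+\theta)a_k+(-1)^k\frac{h_k}{L}+r_k,\tag{19}$$
where
$$r_k=\frac{\theta^2a_k}{1-\theta}+(-1)^k\left(\frac{N\bar h_k}{L}-\frac{\beta\theta(2-\theta)}{1-\theta}\xi_k\right).$$

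Define
$$\Lambda_k=a_0+\theta\sum_{j<k}a_j,\qquad Y_k=|w_k-w_{k-1}|,\qquad D_k=h_k-h_{k-1}+\theta(w_k-w_{k-1}).$$
The number $D_k$ has the sign of $w_k-w_{k-1}$, and $|h_k-h_{k-1}|\le|D_k|\le(2\gamma+\theta)Y_k$. We prove by induction that
$$|a_j-\Lambda_j|\le\frac{\Lambda_j}2,\qquad w_j\le4,\qquad|\xi_j|\le C_0\Lambda_j,\qquad\sum_{l=1}^j|D_l|\le C_1\Lambda_j.\tag{20}$$
The case $j=0$ is clear. For $j=1$ we have $a_1=a_0/(1-\theta)$ and $|\xi_1|\le\theta(K-1)\le3a_0$. Then (18) gives $|\sigma_1-1|\le3a_0$, so $Y_1\le8a_0$ and (20) holds. Now assume (20) for $j\le k$, where $k\ge1$. In particular, $\Lambda_0\le\dots\le\Lambda_{k+1}$.

*Step 1: sizes.* For odd $j\le k$, (18) gives $\sigma_j\ge u_j\ge3/4$. Hence $x_j\le6$. Also $x_{j+1}\le4$, because $\sigma_jx_{j+1}\le H(w_j)\le3$. For even $j\le k$ we therefore have $u_j\ge-4\beta$, so $a_j\le2$ and $\Lambda_j\le4$. Using (18) and (20) again, we obtain for all $j\le k$
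$$\Lambda_j\le5,\qquad x_j\le6,\qquad|\sigma_j-1|\le3\Lambda_j,\qquad|\bar w_j-1|\le4\Lambda_j/K.\tag{21}$$
The choice of $K$ gives
$$\frac{N|\bar h_j|}{L}\le K\left(\frac{4\Lambda_j}{K}\right)^{p+1}\le4\left(\frac{20}K\right)^p\Lambda_j\le\frac{\theta\Lambda_j}{100}.$$
It follows that $|r_j|\le\theta\Lambda_j/20$. We also have $\theta\sum_{j\le k}\Lambda_j\le2\Lambda_{k+1}$.

*Step 2: the amplitude.* Since $h_0=0$, pairing consecutive terms gives $|\sum_{j\le k}(-1)^jh_j|\le C_1\Lambda_k$. Summing (19), we get
$$|a_{k+1}-\Lambda_{k+1}|\le\left(\frac1{10}+\frac{C_1}L\right)\Lambda_{k+1}.$$
For small $\theta_0$, this proves the first inequality of (20) at $k+1$.

*Step 3: the first coordinate.* For $1\le j\le k$, put $\tilde x_j=x_{j+1}-x_{j-1}$ and $\tilde u_j=u_{j+1}-u_{j-1}$. Let $t_j=\sigma_j+\beta x_j$. By (18) and (19),
$$|\tilde u_j|\le|D_j|/L+4\theta\Lambda_j.$$
Subtracting two consecutive equations (7) gives
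$$t_j\tilde x_j=D_j-x_j\tilde u_j-\theta(\sigma_j-\sigma_{j-1})(x_j+x_{j-1}).$$
Expanding the difference of two products gives
$$w_{j+1}-w_{j-1}=\lambda_jt_j\tilde x_j+\frac{x_{j+1}+x_{j-1}}{2(1-\theta)}\,\tilde u_j,$$
where
$$\lambda_j=\frac1{2t_j}\left(\sigma_{j+1}+\sigma_{j-1}+\frac{\beta(x_{j+1}+x_{j-1})}{1-\theta}\right)\ge\frac{t_{j-1}}{2t_j}.$$

By (21), $t_0,\dots,t_k\le17$. By (7), $t_{j-1}t_j\ge\beta H(w_{j-1})\ge\beta$. So $t_0,\dots,t_k$ are at least $\tau=\beta/17$. If $\Lambda_k\le1/4$, then $t_j\ge u_j\ge1/2$, and we take $\tau=1/2$ instead.

The relations for $\tilde u_j$ and $\tilde x_j$, together with (21), bound $x_{j+1}$ and $\sigma_{j+1}$ in terms of $\tau$ alone. Consequently there is $\Gamma\ge1$, depending only on $\tau$, such that $1/\Gamma\le\lambda_j\le\Gamma$ and
$$|\tilde x_j|\le\Gamma(|D_j|+\theta\Lambda_j),\qquad|w_{j+1}-w_{j-1}-\lambda_jD_j|\le\Gamma\left(\frac{|D_j|}L+\theta\Lambda_j\right).\tag{22}$$
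We choose $\gamma_0$ and $\theta_0$ so that, for both values of $\tau$,
$$\Gamma(2\gamma+\theta)\le\tfrac18,\qquad L\ge2\Gamma^2,\qquad10\Gamma^2\theta\le h(2).$$
Then $w_{j-1}+\lambda_jD_j$ lies between $w_{j-1}$ and $w_j$, and (22) gives
$$Y_{j+1}\le Y_j-\frac{|D_j|}{2\Gamma}+\Gamma\theta\Lambda_j.$$
Sum this over $1\le j\le k$, and use $Y_1\le8a_0$ and $|D_{k+1}|\le Y_{k+1}$. Together with (22), this yields
$$\sum_{j=1}^{k+1}|D_j|\le\Gamma'\Lambda_{k+1},\qquad|\xi_{k+1}|\le|\xi_1|+\sum_{j=1}^k|\tilde x_j|\le\Gamma'\Lambda_{k+1},\tag{23}$$
where $\Gamma'=\Gamma'(\tau)$ again depends only on $\tau$.

We can now specify the constants without circularity. First set $C_0=\max\{20,\Gamma'(1/2)\}$, then choose $\beta$, and then set $C_1=\max\{8,\Gamma'(1/2),\Gamma'(\beta/17)\}$. With this choice, (23) gives the fourth inequality of (20) at $k+1$.

*Step 4: the remaining inequalities.* By (7) and the arithmetic-geometric mean inequality, $w_{k-1}w_k\le3$. If $w_{k-1}\ge3$, then $w_k\le1$ and $D_k\le-h(2)$. In this case (22) gives
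$$w_{k+1}\le w_{k-1}-\frac{h(2)}{2\Gamma}+5\Gamma\theta\le4.$$
If $w_{k-1}<3$, then $\Gamma|D_k|\le1/2$ and (22) give $w_{k+1}\le w_{k-1}+1\le4$.

Finally, if $\Lambda_k\le1/4$, then $|\xi_{k+1}|\le C_0\Lambda_{k+1}$ by (23). Otherwise, the argument of Step 1 now gives $x_{k+1}\le6$, so $|\xi_{k+1}|\le5\le C_0\Lambda_{k+1}$. This completes the induction.

By (20), $\Lambda_{k+1}\ge(1+\theta/2)\Lambda_k$ for all $k$. This contradicts the bound $\Lambda_k\le5$ in (21). $\square$

### 4.4 Complexity analysis

If all iterates are positive with $w\le2e$, then $(x^k)^Ts^k\le2n\zeta^2(1-\theta)^k$. By (2), the algorithm then stops after at most
$$\left\lceil\frac1\theta\log\frac{\max\{2n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}\right\rceil\tag{24}$$
iterations, where we assume that $\epsilon$ is smaller than the numerator. Conversely, each iteration multiplies the residuals by exactly $1-\theta$. So for $\theta\le1/2$, reducing a nonzero residual by a fixed factor takes $\Theta(1/\theta)$ iterations. We arrive at the main result.

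**Theorem 1** *Consider the algorithm of Fig. 1 under assumption (1), with a kernel function $\psi$ as in Definition 1.*

*(a) If $\psi''(1)<4$, there is $c_0=c_0(\psi)>0$ such that, for all $n$, every $\theta\le c_0/n$ is safe and the bound (24) holds.*

*(b) If $\psi''(1)>4$, there is $n_0=n_0(\psi)$ such that, for every $n\ge n_0$, there is one problem with $n$ variables on which the algorithm breaks down for all $\theta\in(0,1)$.*

*(c) Let $\alpha>1$ and $\psi=\psi_{2\alpha,\gamma_0}$, so that $\psi''(1)=4$. There are $c_\alpha,C_\alpha>0$ such that, for all $n$, every $\theta\le c_\alpha n^{-\alpha}$ is safe and satisfies the bound (24), while no $\theta\ge C_\alpha n^{-\alpha}$ is safe.*

*Proof* Part (a) follows from Lemmas 6 and 7.

For (b), take the direct sum of the problem of Lemma 9 and the problem of Lemma 4 for the threshold $\theta_1$. Then add fixed variables to reach dimension $n$.

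The first claim of (c) is Lemma 10 with $p=2\alpha$. For the second, let $C_\alpha n^{-\alpha}\le\theta<1$, so that $n\ge C_\alpha^{1/\alpha}\theta^{-2/p}$. Let $\theta_0$ be as in Lemma 11. If $C_\alpha$ is large, then $n$ exceeds both $C_2\theta^{-2/p}$ and the dimension of the problem of Lemma 4 for $\theta_0$. Lemma 11 gives a breakdown if $\theta\le\theta_0$, and Lemma 4 gives one otherwise. $\square$

For the kernel in (c), the best safe choice of $\theta$ thus costs $\Theta(n^\alpha)$ iterations per digit of accuracy.

## 5 Some examples

Table 1 applies Theorem 1 to several kernels, with $\vartheta(t)=\pi(1-t)/(4t+2)$. Convexity was used only in Lemma 7, so it need not be checked in the second row.

**Table 1** Consequences of Theorem 1

| $\psi(t)$ | $\psi''(1)$ | An update of order $1/n$ is safe | No update is safe for large $n$ |
|---|---|---|---|
| $\frac{t^2-1}2-\log t$ | $2$ | yes [15] | – |
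| $\frac{(t-1)^2}2+\frac{(t-1)^2}{2t}+\kappa\tan^2\vartheta(t)$, $\kappa\ge0$ | $2+\frac{\kappa\pi^2}{18}$ | $\kappa<36/\pi^2$ | $\kappa>36/\pi^2$ |
| $\frac{t^2-1}2+\frac6\pi\tan\vartheta(t)$ [3] | $7/3$ | yes | – |
| $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$, $q>1$ [13] | $1+q$ | $q<3$ | $q>3$ |
| $\lvert t-1\rvert^q$, $q>2$ | $0$ | yes | – |

The weight $\kappa=1/8$ of the trigonometric term in [6] can therefore be raised to any value below $36/\pi^2\approx3.65$ without changing the order of the bound. For any value above it, the method fails in high dimension whatever $\theta$ is.

Next, we show that part (a) cannot be proved by keeping the proximity $\delta=\frac12\|v^{-1}-v\|$ below a constant, as is done in [6, 15]. Take $\psi(t)=|t-1|^q$, $A=I$, $b=e$, $c=0$ and $\theta=c_0/n$. All coordinates of $w$ follow the orbit of $1$ under $f$. By the proof of Lemma 7, this orbit increases to a fixed point, at which $q(v_i-1)^{q-1}=\theta v_i$. The limiting value of $\delta$ has order $n^{1/2-1/(q-1)}$, which is unbounded when $q>3$.

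Finally, the small term $h$ in (9) is essential. Without it the kernel is $t^2-1-2\log t$. On $\min\{0:\ x=1,\ x\ge0\}$, equation (4) then gives
$$s^k=\frac{2(1-\theta)^k-(-1)^k\theta}{2-\theta},$$
which eventually takes a negative value for every $\theta$.

## 6 Concluding remarks

We have shown that the order of the iteration bound of Kheirfam and Haghighi holds for every kernel function with $\psi''(1)<4$, and that the constant $4$ cannot be increased. The two ends of this range behave differently. An arbitrarily flat kernel costs only a constant factor. At $\psi''(1)=4$, the cost per digit can have exact order $n^\alpha$ for any $\alpha>1$, or the method can fail for every update. The lower bounds are attained on problems whose centers lie on a straight line, so they are caused by the search direction alone.

Theorem 1 does not cover every kernel with $\psi''(1)=4$, and in particular not the boundary parameters in Table 1. It also assumes that the kernel is independent of $n$ and that $\theta$ is fixed. Further work could classify the boundary kernels or extend the upper bounds to symmetric cones.
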